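# Limits of Measuring Association with Statistics of Low Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deb, Ghosal and Sen measure association by summing a kernel of the responses over a graph built on the covariates. We ask how much better any comparably simple statistic could do. Simplicity is measured by the degree of the statistic as a polynomial in the permutation that pairs the two samples. Graph–kernel statistics have degree two. Fix marginals on Polish spaces, with an atomless covariate and a nonconstant response.

First, a measure of association that is consistently estimable in degree two and continuous in total variation must, on absolutely continuous couplings, be an averaged squared maximum mean discrepancy, with a kernel that may depend on the covariate. Second, for any degree-two consistent estimator of a measure of association, the powers of a level-$\alpha$ upper-tail test at the alternatives $\pm t/\sqrt n$ of a regular family have asymptotic sum at most $1+\alpha$, for every $t$. In degree three the bound is $3/2+\alpha$. In degree four we give a Euclidean example in which both powers approach one. Third, for uniform covariates on a cube and a Hölder class, we find the sharp trade-off between the estimation rate and the detection rate of degree-two estimators. The lower bound holds in every fixed degree at sufficiently small levels.

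## 1. Introduction

Suppose that $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent draws from a law $\mu$ on a product $\mathcal X\times\mathcal Y$ of Polish spaces, with marginals $P$ and $Q$. A *measure of association* takes values in $[0,1]$, vanishes exactly under independence, and equals 1 exactly when $Y$ is a measurable function of $X$. Chatterjee [10] asked for a coefficient that is simple, estimates such a measure consistently, and has a tractable null distribution.

Deb, Ghosal and Sen [12] gave a general construction. Take a kernel $K$ on $\mathcal Y$ and a geometric graph on the $X_i$ with degrees $d_i$, and set
$$
\hat\eta_n=\frac{n^{-1}\sum_i d_i^{-1}\sum_{j\sim i}K(Y_i,Y_j)-\bar K_n}{n^{-1}\sum_iK(Y_i,Y_i)-\bar K_n},\qquad \bar K_n=\frac{\sum_{i\ne j}K(Y_i,Y_j)}{n(n-1)} .
$$
Under conditions on the graph and the kernel, $\hat\eta_n$ has a normal null limit and converges to the measure of association
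$$
\eta_K(\mu)=\frac{\int \mathrm{MMD}_K^2(\mu_{Y|x},Q)\,dP(x)}{\mathbb EK(Y_1,Y_1)-\mathbb EK(Y_1,Y_2)} .
$$
Here $\mathrm{MMD}_K$ is the distance between kernel mean embeddings.

Remark 4.3 of [12] suggests that denser graphs may give nontrivial Pitman efficiency against some alternatives. Remark 5.1 there observes that sparse graphs suit estimation while dense graphs suit testing. This prompts the question:

*Are kernels, the weak local power, and the conflict between estimating and testing features of one construction, or are they forced on every simple coefficient?*

We make "simple" precise through the degree of a statistic (Definition 2.1). Degree two allows any graph, any signed weights, any kernel chosen from the responses, and any notion of multivariate rank. Our answers are as follows.

1. **Kernels are forced in degree two.** On absolutely continuous couplings, every continuous measure estimable in degree two is an averaged squared MMD. If it is invariant under relabeling of $X$, it equals $\eta_K$ for some $K$ (Theorem 3.1).

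2. **Root-$n$ detection needs degree four.** In degrees two and three, an upper-tail test of level below $1/2$ cannot have power near one on both sides of any regular family at distance $O(n^{-1/2})$. A normal null limit has the same consequence in every fixed degree (Theorem 4.1). Without normality, degree four suffices on Euclidean spaces with an absolutely continuous covariate (Proposition 4.1).

3. **The conflict over the number of neighbors is intrinsic.** Consider a $\beta$-Hölder class with uniform covariates in dimension $d\ge2\beta$. A degree-two estimator of $\eta_K$ with the $k$-nearest-neighbor rate $(k/n)^{\beta/d}$ cannot detect departures of both signs below $(nk)^{-1/4}$. With known marginals, this pair of rates is attained (Theorem 5.1 and Proposition 5.1).

The mechanism is easy to describe. To return 1 on every functional law, a statistic of degree two must respond to an unbounded number $m$ of directions of dependence. This creates null noise of order at least $\sqrt m/n$. A departure of size $\theta$ creates a signal whose even part has order $\theta^2$. The proofs make this precise without assuming moments, degree bounds on a graph, or an asymptotic expansion of the statistic.

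### 1.1 Related works

The weak local power of Chatterjee's coefficient was established by Cao and Bickel [8] and by Shi, Drton and Han [21]. Auddy, Deb and Nandy [1] found its $n^{-1/4}$ detection boundary. Lin and Han [18] approach $n^{-1/2}$ with many right neighbors, and Azadkia and Dette [3] obtain intermediate rates by smoothing. Bhattacharya [4] computes efficiencies of graph-based two-sample tests.

The closest result is due to Bickel [5]. He extends the lack of power to a family of rank statistics built from adjacent observations, and he proposes statistics with better power that still identify functional dependence. Proposition 4.1 is in the spirit of that proposal. These works start from a given local structure. We start from the defining properties of a measure of association and deduce the loss of power.

Several of our tools are borrowed. Degree on the symmetric group is a standard notion in combinatorics [14]. Random-sign alternatives and their multiscale versions are classical [6, 16]. Bücher and Dette [7] exploit the closeness of functional laws to independence. Lemma B.5 adapts the regularity lemmas for polynomial threshold functions in [13, 17].

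### 1.2 Organization

Section 2 defines the degree. Section 3 treats the population measure, Section 4 local power, and Section 5 rates. Appendix A proves the main results from the lemmas in Appendix B. Appendix C states the known facts about polynomials that we use.

## 2. Statistics of low degree

Throughout, $P$ is atomless and $Q$ is not a point mass. Let $\Pi$ be the set of laws with these marginals, and let $\mu_0=P\otimes Q$. Statistics may depend on $P$ and $Q$, so our lower bounds hold even when the marginals are known.

We identify a law $\mu\ll\mu_0$ with its density. Let $V$ be the span of the products $u\otimes v$, where $u$ and $v$ are bounded and centered under $P$ and $Q$. Put
$$\Pi_+=\{1+g:\ g\in V,\ \inf(1+g)>0\}\subset\Pi .$$

**Definition 2.1 (Degree).** A real statistic $T_n$ has *degree at most $D$* if, for all $x_1,\dots,x_n$ and $y_1,\dots,y_n$, the function
$$\pi\mapsto T_n\big((x_1,y_{\pi(1)}),\dots,(x_n,y_{\pi(n)})\big)$$
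of the permutation $\pi$ is a polynomial of degree at most $D$ in the indicators $\mathbf 1\{\pi(i)=j\}$.

The coefficients may depend arbitrarily on the two marginal samples. Degree zero means that the pairing is ignored.

**Remark 2.1 (Examples).** Daniels' generalized correlation coefficients [11] have degree at most two. So do $\hat\eta_n$ for every graph and kernel, its optimal-transport rank version [12], the coefficients of [10] and [2] (without conditioning), and the empirical HSIC [15]. A $U$-statistic of order $D$ has degree at most $D$, and degree bounds add under multiplication. Taking maxima, thresholding, or studentizing with the paired data generally destroys bounded degree. Such procedures are outside our scope.

We use the following forms of Chatterjee's second and third requirements.

- **(II)** There is a measure of association $h$ on $\Pi$ such that $T_n\to h(\mu)$ in probability under every $\mu\in\Pi$.
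- **(III)** Under $\mu_0$, $(T_n-a_n)/b_n\Rightarrow N(0,1)$ for some statistics $a_n$ and $b_n>0$ of degree zero.

An *upper-tail test* rejects when $T_n>c_n$, accepts when $T_n<c_n$, and may do anything at equality. Here $c_n$ is any statistic of degree zero. This covers permutation quantiles and the studentized test in Section 4 of [12]. The test has *level $\alpha$* if its rejection probability under $\mu_0$ has limit superior at most $\alpha$.

## 3. Degree two forces a kernel: the population version

The following is a converse to the construction in [12] (see Appendix A.1 for a proof).

**Theorem 3.1.** *Let $T_n$ have degree at most two and satisfy (II). Suppose that $h$ is continuous in total variation on $\{\mu\in\Pi:\mu\ll\mu_0\}$. Then there are nonnegative definite kernels $K_x$ on $\mathcal Y$, jointly measurable in all arguments, such that $\int K_x(y,y)\,d\mu_0=1$ and*
$$
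h(\mu)=\int \mathrm{MMD}^2_{K_x}(\mu_{Y|x},Q)\,dP(x)\qquad\text{for all }\mu\in\Pi,\ \mu\ll\mu_0. \tag{3.1}
$$
*If $h$ is also invariant under $P$-preserving bijections of $\mathcal X$, then $h=\eta_K$ on these laws for a single kernel $K$.*

The kernel may depend on the marginals, as it does for rank-based coefficients.

**Remark 3.1 (Singular laws).** Absolute continuity cannot be dropped. Let $P=Q$ be uniform on $[0,1]$. The fraction $R_n$ of the $X_i$ that occur among the $Y_j$ has degree zero and converges to $\mu(X=Y)$. Hence $\hat\eta_n+(1-\hat\eta_n)R_n/2$ satisfies (II) whenever $\hat\eta_n$ does. Its limit is cubic along the segment from $\mu_0$ to the diagonal law, whereas (3.1) is quadratic.

## 4. Local power near $\mu=P\otimes Q$

Call a family $(\mu_\theta)$ through $\mu_0$ *regular* if it is differentiable in quadratic mean at $\theta=0$, with a score $g\ne0$ satisfying $\mathbb E[g\mid X]=\mathbb E[g\mid Y]=0$. Examples are the bivariate normal family indexed by its correlation, and the densities $1+\theta g$ with $0\neq g\in V$. Write $\mathrm{pow}_n(\theta)$ for the power of a test under $\mu_\theta$.

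Our main lower bound is the following (see Appendix A.2 for a proof).

**Theorem 4.1.** *Fix a regular family, a number $t>0$, and an upper-tail test of level $\alpha$ based on $T_n$. Put*
$$
\Sigma(t)=\limsup_{n\to\infty}\big[\mathrm{pow}_n(t/\sqrt n)+\mathrm{pow}_n(-t/\sqrt n)\big].
$$

*(a) If $T_n$ has degree at most two and satisfies (II), then $\Sigma(t)\le1+\alpha$.*

*(b) If $T_n$ has degree at most three and satisfies (II), then $\Sigma(t)\le3/2+\alpha$.*

*(c) If $T_n$ has bounded degree and satisfies (III), and $c_n=a_n+z_\alpha b_n$ with $z_\alpha$ the upper normal quantile, then $\Sigma(t)\le1+\alpha$.*

At level $0.05$ in degree two, the average of the two powers is thus asymptotically at most $0.525$. This holds along every regular family, however large $t$ is.

The degree in (b) cannot be raised (see Appendix A.3 for a proof).

**Proposition 4.1.** *Let $\mathcal X$ and $\mathcal Y$ be Euclidean, and let $P$ be absolutely continuous. Build $\hat\eta_n$ from the nearest neighbor graph and a Gaussian kernel. Let $\widehat{\mathrm{HSIC}}_n$ be the $V$-statistic with Gaussian kernels. Then*
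$$T_n=\hat\eta_n^2+(1-\hat\eta_n)\,\widehat{\mathrm{HSIC}}_n$$
*has degree at most four and satisfies (II). For each $\alpha\in(0,1)$ it has an upper-tail test of level $\alpha$ such that, for every regular family,*
$$\lim_{|t|\to\infty}\liminf_{n\to\infty}\mathrm{pow}_n(t/\sqrt n)=1 .$$

## 5. Rates of convergence and rates of detection

In this section $P$ is uniform on $[0,1]^d$, and $Q$ is not concentrated on two points. The kernel $K$ is bounded, measurable and characteristic, with a separable reproducing kernel Hilbert space. We scale it so that the denominator of $\eta_K$ is one.

Write $\mathbf m(x)=\mathbb E[K(\cdot,Y)\mid X=x]$. For $\beta\in(0,1]$ and $M>0$, let $\mathcal C$ consist of the laws in $\Pi$ for which a version of $\mathbf m$ satisfies
$$
|\langle \mathbf m(x)-\mathbf m(x'),\mathbf m(x'')\rangle|\le M\|x-x'\|^\beta\qquad\text{for all }x,x',x''.
$$
This is condition (R3) of [12] on a bounded domain. For $d>2\beta$, Corollary 5.1 there gives the $k$-nearest-neighbor estimator the rate $(k/n)^{\beta/d}$, up to logarithms.

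For $D\ge2$, let $\kappa_D$ be the infimum of $\mathbb P(e\le\mathbb Ee)$ over polynomials $e$ of degree at most $D-2$ in independent fair signs. Then $\kappa_2=1$ and $\kappa_3=1/2$. Proposition C.1 gives $\kappa_D>0$ for all $D$.

The next two results are proved in Appendices A.4 and A.5.

**Theorem 5.1.** *Let $T_n$ have degree at most $D$. Suppose that $T_n-\eta_K(\mu)=O_{\mathbb P}(\epsilon_n)$ uniformly over $\mathcal C$, where $\epsilon_n\to0$. Let $\mu_\theta=1+\theta g$, where $g=\sum_r u_r\otimes v_r\in V$ and the $u_r$ are Lipschitz. If*
$$\theta_n\to0\qquad\text{and}\qquad\theta_n=o\big(n^{-1/2}\epsilon_n^{-d/(4\beta)}\big),$$
*then every upper-tail test of level $\alpha$ satisfies*
$$
\limsup_{n\to\infty}\,[\mathrm{pow}_n(\theta_n)+\mathrm{pow}_n(-\theta_n)]\le 2-\kappa_D+\alpha. \tag{5.1}
$$

For $\epsilon_n=(k/n)^{\beta/d}$, the threshold is $(nk)^{-1/4}$. In particular, a degree-two estimator that attains the rate $n^{-\beta/d}$ is confined to the detection rate $n^{-1/4}$ or worse. The same holds in degree $D$ at levels $\alpha<\kappa_D$.

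**Proposition 5.1.** *Let $d\ge2\beta$ and $1\le k_n=o(n)$. There is a statistic $U_n$ of degree at most two, using the known marginals, that satisfies (II) and has error $O_{\mathbb P}((k_n/n)^{\beta/d})$ for $\eta_K$, uniformly over $\mathcal C$. For each $\alpha\in(0,1)$ it has an upper-tail test of level $\alpha$ whose power against the densities $1+\theta_ng$ tends to one whenever $0\ne g\in V$ and $|\theta_n|(nk_n)^{1/4}\to\infty$.*

**Remark 5.1 (Why both signs appear).** Efficiency against one chosen side is easy to obtain. For $k_n\asymp\sqrt n$, the proof gives $U_n=O_{\mathbb P}(n^{-3/4})$ under $\mu_0$. The statistic
$$U_n+n^{-9/8}\sum_ig(X_i,Y_i)$$
therefore satisfies (II) and (III). By contiguity, its upper-tail test is asymptotically equivalent to the one-sided score test for $g$. So the hope in Remark 4.3 of [12], which concerns specific alternatives, can be met in degree two. Theorem 4.1 shows that power near one on one side forces power at most about $\alpha$ on the other.

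## Appendix A. Proofs of main results

This appendix uses the constructions and notation of Appendix B, which depends only on Appendix C.

### A.1 Proof of Theorem 3.1

Since $h\ge0=h(1)$, Lemma B.3 gives $h(1+g)=B(g)$ on $\Pi_+$, where $B$ is a nonnegative quadratic form on $V$. Since $h\le1$, scaling gives $B(g)\le\|g\|_\infty^2$. We use the cells, checkerboards and refinements of Section B.3.

*Step 1: a local form.* For a finite union $E$ of cells and $v\in\mathcal S_0$, put
$$
\Lambda_j(E,v)=\sum_{I\in\mathcal I_j,\ I\subset E}B(\psi_I\otimes v). \tag{A.1}
$$
This is the mean of $B(\sum_I\pm\psi_I\otimes v)$ over independent signs, so it is at most $\|v\|_\infty^2$.

The space $\mathcal S_0$ has countable dimension. A diagonal argument gives an infinite set $\mathcal J$ of levels along which $\Lambda_j(E,v)\to\Lambda(E,v)$ for all $E$ and $v$. The limit is additive in $E$ and is a nonnegative quadratic form in $v$. For a checkerboard $g$ with sections $g_I\in\mathcal S_0$, define
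$$B^*(g)=\sum_I\Lambda(I,g_I).$$

*Step 2: $B=B^*$.* Refine a positive checkerboard $f_0\in\Pi$, using levels in $\mathcal J$. Condition on the signs used before step $l$. By (B.3), the expected increments of $B(f_l-1)$ and $B^*(f_l-1)$ at that step are
$$\sum_{I\in\mathcal I_{j_l}}B(\psi_I\otimes v_I)\qquad\text{and}\qquad\sum_{I\in\mathcal I_{j_l}}\Lambda(I,v_I).$$
The second sum does not depend on $j_l$, and the first converges to it as $j_l\to\infty$ in $\mathcal J$. There are only finitely many choices of earlier signs. So for any $\varepsilon>0$, sufficiently fast growth of the levels ensures that
$$
\big|\mathbb Eh(f_l)-(B-B^*)(f_0-1)-L_l\big|\le\varepsilon\quad\text{for all }l, \tag{A.2}
$$
where
$$L_l=\mathbb EB^*(f_l-1)=\sum_{I\in\mathcal I_{j_0}}\mathbb E\Lambda(I,F^I_l-1).$$
Here $F_l^I$ is the chain (B.2) started from the section of $f_0$ on $I$. In particular, $L_l$ does not depend on the levels.

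Fix an exhaustive sequence of sets. Let $\mathcal Q_k$ be the partition generated by its first $k$ members, with null cells discarded. Define the linear functional
$$
\mathrm{tr}_k(f)=\sum_I\sum_{S\in\mathcal Q_k}\Big(\int_Sf_I\,dQ\Big)\,\Lambda\Big(I,\frac{\mathbf 1_S}{Q(S)}-1\Big).
$$

Take $k$ so large that the sections of $f_0$ are $\mathcal Q_k$-measurable, and run the refinement with sets cycling through $\mathcal Q_k$. Then $F_l^I$ stays in a bounded subset of a finite-dimensional space. It converges to $\mathbf 1_S/Q(S)$ with probability $\int_SF^I_0\,dQ$. Hence $L_l\to\mathrm{tr}_k(f_0)$. Using $h\le1$ in (A.2) gives
$$\mathrm{tr}_k(f_0)\le1-(B-B^*)(f_0-1).$$

Now use the exhaustive sequence itself. For large $l$, the density $F_l^I$ is a convex combination of the $\mathbf 1_S/Q(S)$ with $S\in\mathcal Q_l$. Convexity and the martingale property give $L_l\le\mathrm{tr}_l(f_0)$. Lemma B.7 gives $\mathbb Eh(f_l)\to1$. Combining these facts with (A.2) and the previous bound,
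$$
\lim_k\mathrm{tr}_k(f_0)=1-(B-B^*)(f_0-1).
$$

Apply this to $f_0=1+tg$. The left side is affine in $t$, and the right side is $1-t^2(B-B^*)(g)$. Thus $B=B^*$ on checkerboards in $V$, and $\mathrm{tr}_k(f)\to1$ for every positive checkerboard $f\in\Pi$.

*Step 3: the kernel.* By Step 2, $\Lambda(E,v)=B(u\otimes v)$ for $u=\sum_{I\subset E}\psi_I$, summed over any sufficiently fine level. Since $|u|=\mathbf 1_E$, continuity of $h$ shows that $\Lambda(E,v)\to0$ as $P(E)\to0$. So $\Lambda(\cdot,v)$ extends to a measure that is absolutely continuous with respect to $P$.

Choose an orthonormal sequence $e_1,e_2,\dots$ whose first $n_k$ members span the centered $\mathcal Q_k$-measurable functions. Let $\lambda_{ab}(x)$ be the density of the polarized form $\Lambda(\cdot\,;e_a,e_b)$. The matrix $\lambda(x)$ is nonnegative definite for almost every $x$. For $y\in S\in\mathcal Q_k$ we have $\mathbf 1_S/Q(S)-1=\sum_{a\le n_k}e_a(y)e_a$. Therefore
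$$
\mathrm{tr}_k(f)=\int\sum_{a,b\le n_k}\lambda_{ab}(x)e_a(y)e_b(y)\,f\,d\mu_0 .
$$
Taking $f=1$ gives $\int\sum_a\lambda_{aa}\,dP=1$.

Let $\phi_a(x)\in\ell^2$ be the $a$th column of $\lambda(x)^{1/2}$. The series $\Phi(x,y)=\sum_ae_a(y)\phi_a(x)$ converges in $L^2(\mu_0;\ell^2)$ and is centered in $y$. For positive checkerboards $f\in\Pi$, Step 2 now reads
$$
h(f)=\mathbb E_f\big\|\mathbb E_f[\Phi\mid X]\big\|^2,\qquad \mathbb E_f\|\Phi\|^2=1. \tag{A.3}
$$
The first identity is (3.1) with $K_x(y,y')=\langle\Phi(x,y),\Phi(x,y')\rangle$.

*Step 4: all densities.* By the second identity in (A.3), $\|\Phi\|^2$ integrates to zero against every checkerboard in $V$. Its doubly centered version therefore vanishes. Thus $\|\Phi(x,y)\|^2=a(x)+b(y)$ almost everywhere, with $a$ and $b$ integrable. It follows that $\|\Phi\|^2$ is uniformly integrable over the absolutely continuous members of $\Pi$.

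If $\Phi$ is bounded, the right side of the first identity in (A.3) is continuous in $f\in L^1$. Uniform integrability and truncation extend this to our $\Phi$. Positive checkerboards are dense among the densities in $\Pi$: take conditional expectations and mix with 1. This proves (3.1).

Under the invariance assumption, $\Lambda(I,v)=B(\psi_I\otimes v)$ is the same for all cells of a given level. Then $\lambda$ is constant and $K_x=K$. The denominator of $\eta_K$ is $\mathbb E\|\Phi\|^2=1$, so $h=\eta_K$. ∎

### A.2 Proof of Theorem 4.1

The score $g$ lies in the $L^2(\mu_0)$-closure of $V$. For $g'\in V$, the Hellinger distance between $\mu_\theta$ and $1+\theta g'$ is at most $|\theta|\|g-g'\|_2+o(\theta)$. At $\theta=\pm t/\sqrt n$, the two $n$-samples are thus within $t\|g-g'\|_2+o(1)$ in total variation. It suffices to treat $\mu_\theta=1+\theta g$ with $g\in V$.

*Parts (a) and (b).* By Lemma B.3,
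$$h(1+g)=B(g)+B_3(g,g,g)\quad\text{on }\Pi_+,$$
where $B$ is a nonnegative quadratic form and $B_3$ is a symmetric trilinear form. Define $\Lambda_j$ by (A.1). We claim that
$$
\limsup_j\Lambda_j(\mathcal X,v)>0\quad\text{for some }v\in\mathcal S_0. \tag{A.4}
$$

Suppose not, and refine $f_0=1$ with an exhaustive sequence. Fix the levels and signs before step $l$. Write $\bar g=f_{l-1}-1$ and $g_l=f_l-f_{l-1}$. By (B.3), as $j_l\to\infty$,
$$\mathbb EB(g_l)\le\sum_{v\in\mathcal V_l}\Lambda_{j_l}(\mathcal X,v)\to0 .$$
The increment $g_l$ is symmetric in law, so
$$
\mathbb Eh(1+r\bar g+r'g_l)=h(1+r\bar g)+r'^2\,\mathbb EB(g_l)+3rr'^2\,\mathbb EB_3(\bar g,g_l,g_l). \tag{A.5}
$$
Since $g_l$ is bounded uniformly in $j_l$, this applies for a fixed small $r'>0$ and all small $|r|$.

The left side of (A.5) is nonnegative, and $h(1+r\bar g)=O(r^2)$. Using both signs of $r$ gives
$$\limsup_{j_l\to\infty}|\mathbb EB_3(\bar g,g_l,g_l)|=O(|r|),$$
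so this limit superior is zero.

Taking $r=r'=1$ in (A.5) now shows that $\mathbb Eh(f_l)-h(f_{l-1})\to0$ as $j_l\to\infty$. Choose the levels large enough for Lemma B.7, and large enough that the $l$th increment is at most $2^{-l-1}$. Then $\mathbb Eh(f_l)\le1/2$ for all $l$, contradicting that lemma. This proves (A.4).

Scale $v$ so that $|v|\le1$. There are $c_0>0$ and infinitely many $j$ with $\Lambda_j(\mathcal X,v)\ge c_0$. For such $j$, let $H^{(j)}$ be the polynomial extending $\xi\mapsto h(1+\sum_I\xi_I\psi_I\otimes v)$. Its Laplacian at zero is $2\Lambda_j(\mathcal X,v)$.

Each $j$ has finitely many sign vectors. By (II) and a diagonal argument, we may let $j=j_n\to\infty$ so slowly that condition (ii) of Lemma B.6 holds, with $m_n=2^{j_n}$, $\delta_n=1$ and $H_n=H^{(j_n)}$. Condition (i) also follows from (II). Since $t/\sqrt n=o(m_n^{1/4}n^{-1/2})$, that lemma proves (a) and (b).

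*Part (c).* Standardizing preserves the degree bound $D$, so assume that $T_n\Rightarrow N(0,1)$ and $c_n=z_\alpha$. After rescaling $g$ and $t$, write $g=\sum u_r\otimes v_r$ with all factors bounded by one. Fix $\gamma\in(0,1)$ and put $\zeta=\gamma\rho/(4D+4)$.

The likelihood ratio at $\theta=r/\sqrt n$ has second moment at most $e^{r^2\|g\|_2^2}$. By Cauchy–Schwarz and the normal tail bound, there is a constant $C_1$ such that
$$\limsup_n\mathbb P_{r/\sqrt n}\big(|T_n|>C_1(1+|r|)\big)<\zeta\quad\text{for every }r.$$

Take the frame of Lemma B.1 with $f=1$, and put $b=z(u)/(a\sqrt n)$. Fix $L\ge1$. Apply Lemma B.2 with the trivial tree, followed by Lemma B.4. For large $n$, outside a set of frames of probability $\gamma$,
$$\|p(\cdot+rb)\|\le4C_1(1+r),\qquad r=0,L,\dots,DL.$$

Write $p(\cdot+rb)=\sum_{k\le D}r^kp_k$. Interpolation gives $\|p_k\|\le C_2L^{1-k}$, with $C_2$ free of $L$ and $n$. On these frames, Lemma B.4 then shows that
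$$W=p(s^{tb})+p(s^{-tb})-2p(s)$$
has conditional $L^2$ norm at most $C_3/L+o(1)$, with $C_3$ free of $L$.

On the event in (B.1), with $tb$ in place of $b$, we have $|p(s)-z_\alpha|\le W/2$. Its probability is therefore at most
$$
\mathbb P(|W|>L^{-1/2})+\mathbb P(|p(s)-z_\alpha|\le L^{-1/2})\le\gamma+C_3^2/L+\zeta+L^{-1/2}+o(1).
$$
Let $n\to\infty$, then $L\to\infty$, then $\gamma\to0$. ∎

### A.3 Proof of Proposition 4.1

The degree bound follows from Remark 2.1. By Theorems 2.1, 3.1 and 4.1 and Proposition 3.2 of [12], $\hat\eta_n$ satisfies (II) with limit $\eta=\eta_K$, and it is $O_{\mathbb P}(n^{-1/2})$ under $\mu_0$. Also $\widehat{\mathrm{HSIC}}_n$ converges to a limit $H\in[0,1)$ and is $O_{\mathbb P}(1/n)$ under $\mu_0$ [15].

The limit $h=\eta^2+(1-\eta)H$ satisfies $1-h=(1-\eta)(1+\eta-H)$. Hence it is a measure of association. Since $nT_n$ is tight under $\mu_0$, the test $\{nT_n>c\}$ has level $\alpha$ for large $c$.

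Gaussian reproducing kernel Hilbert spaces are dense in $L^2$. So their unit balls contain functions $u,v$ with $c_g=\int(u\otimes v)g\,d\mu_0\ne0$. Let $\hat c_n$ be the sample covariance of $u(X)$ and $v(Y)$. Then $\widehat{\mathrm{HSIC}}_n\ge\hat c_n^2$.

Under $\mu_{t/\sqrt n}$, contiguity gives $\hat\eta_n\to0$ in probability. Le Cam's third lemma gives $\sqrt n\,\hat c_n\Rightarrow N(tc_g,\sigma^2)$, with $\sigma$ free of $t$. The limiting power is thus at least $\mathbb P(|N(tc_g,\sigma^2)|>\sqrt{2c})$, which tends to one as $|t|\to\infty$. ∎

### A.4 Proof of Theorem 5.1

We verify the conditions of Lemma B.6. Condition (i) holds because $1+tg\in\mathcal C$ for small $|t|$.

Write $\mathbf m_v=\int K(\cdot,y)v(y)\,dQ(y)$. The bounded centered functions form a space of dimension at least two. So there is a centered $v\ne0$ with $|v|\le1$ and $\langle\mathbf m_v,\mathbf m_1\rangle=0$. As $K$ is characteristic, $\mathbf m_v\ne0$.

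By assumption, $\max(1,n^2\theta_n^4)=o(\epsilon_n^{-d/\beta})$. Choose integers $j=j_n\to\infty$ such that $m=j^d$ satisfies
$$n^2\theta_n^4=o(m),\qquad\epsilon_n=o(j^{-\beta}).$$

Let $\psi\ne0$ be a centered Lipschitz function supported inside the unit cube, with $|\psi|\le1$. Let $\psi_1,\dots,\psi_m$ be the copies of $\delta_n\psi(j\,\cdot)$ on the grid cubes of side $1/j$, where $\delta_n^2=cj^{-\beta}$. Under $1+t\psi_\sigma\otimes v$ with $0\le t\le1/2$,
$$
|\langle\mathbf m(x)-\mathbf m(x'),\mathbf m(x'')\rangle|=t^2\|\mathbf m_v\|^2\,|\psi_\sigma(x)-\psi_\sigma(x')|\,|\psi_\sigma(x'')|\le C\delta_n^2j^\beta\|x-x'\|^\beta .
$$
So all these laws belong to $\mathcal C$ if $c$ is small. Their value of $\eta_K$ is $H_n(t\sigma)$, where
$$H_n(\xi)=\|\mathbf m_v\|^2\sum_k\xi_k^2\int\psi_k^2\,dP .$$
The Laplacian of $H_n$ is $2\delta_n^2\|\mathbf m_v\|^2\int\psi^2$. Since $\epsilon_n=o(\delta_n^2)$, condition (ii) holds. ∎

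### A.5 Proof of Proposition 5.1

Divide $[0,1]^d$ into $m\asymp n/k_n$ equal cubes. Put $\Phi(y)=K(\cdot,y)-\mathbf m_1$ and
$$
U_n=\frac m{n(n-1)}\sum_{i\ne j}\mathbf 1\{X_i,X_j\text{ share a cube}\}\,\langle\Phi(Y_i),\Phi(Y_j)\rangle .
$$
Its mean is $\eta^{(m)}=\mathbb E\|\mathbb E[\Phi(Y)\mid\text{cube of }X]\|^2$, which converges to $\eta_K$ for every $\mu\in\Pi$. Since $\Phi$ is bounded, Hoeffding's variance formula gives
$$\mathrm{Var}(U_n)\le C\big(\eta^{(m)}/n+m/n^2\big).$$
This proves (II).

Draw $X,X'$ independently from the same uniformly chosen cube. On $\mathcal C$,
$$\eta_K-\eta^{(m)}=\tfrac12\mathbb E\|\mathbf m(X)-\mathbf m(X')\|^2\le Cm^{-\beta/d}.$$
The standard deviation is $O(n^{-1/2})$, which is of no larger order because $d\ge2\beta$.

By Chebyshev's inequality, the test $\{U_n>C'\sqrt m/n\}$ has level $\alpha$ for large $C'$. Under $1+\theta_ng$ we have $\eta^{(m)}=\theta_n^2(c_g+o(1))$, where $c_g>0$ because $K$ is characteristic. Chebyshev's inequality then gives power tending to one whenever $n\theta_n^2/\sqrt m\to\infty$. ∎

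## Appendix B. Some technical lemmas

We identify a function on $\{\pm1\}^N$ with its multilinear polynomial $q(s)=\sum_U\hat q(U)\prod_{i\in U}s_i$. Put $\|q\|^2=\sum_U\hat q(U)^2$ and $\mathrm{Inf}_i(q)=\|\partial_iq\|^2$. In degree at most $D$, the influences sum to at most $D\|q\|^2$.

For $z\in[-1,1]^N$, let $s^z$ have independent sign coordinates with means $z_i$. We couple all these vectors by thresholding the same uniform variables, and write $s=s^0$. Then $\mathbb Eq(s^z)=q(z)$ and $\mathbb P(s_i^z\ne s_i)=|z_i|/2$. The constants $A$ and $\rho$ come from Proposition C.1.

### B.1 A Boolean cube inside the sample

Fix $f\in\Pi_+$ with $f\ge c>0$, and centered functions $v_1,\dots,v_R$ bounded by one. Let $0<a<\lambda:=c/(2R)$ and $c'=R(a+\lambda)$. Generate a *frame* as follows.

1. Independently, declare each index *active of type $r$* with probability $a$ and *spare of type $r$* with probability $\lambda$, for each $r\le R$. The remaining indices are *idle*.
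2. Give each idle index an observation from $(f-c')/(1-c')$. Give every other index a covariate $X_i\sim P$.
3. Give each active index of type $r$ two independent candidate responses $Y_i^\pm\sim(1\pm v_r)Q$. Assign it a spare partner of the same type by a uniform random injection.
4. Give each spare index that is not a partner a response from $Q$.

For a sign vector $s$ on the active indices, form the sample $Z(s)$ by giving $Y_i^{s_i}$ to $i$ and $Y_i^{-s_i}$ to its partner. If some type has too few spares, let $Z(s)$ be an arbitrary fixed sample.

Changing signs applies disjoint transpositions to the responses, and each entry of the resulting permutation matrix is affine in one sign. So if $T_n$ has degree at most $D$, then
$$p(s):=T_n(Z(s))$$
is a polynomial of degree at most $D$, given the frame. A threshold $c_n$ of degree zero depends only on the frame.

For centered functions $u=(u_1,\dots,u_R)$ bounded by one, put $z(u)_i=u_r(X_i)$ when $i$ is active of type $r$.

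**Lemma B.1.** *Given $\zeta>0$, the following holds for all sufficiently small $a$ and then all large $n$. For every $u$, the law of $Z(s^{z(u)})$ is within $\zeta$ in total variation of an i.i.d. sample from $f_u:=f+a\sum_ru_r\otimes v_r$.*

*Proof.* An active observation of type $r$ has density $1+u_r\otimes v_r$. We would obtain an exact sample from $f_u$ by giving each spare of type $r$ an independent fair label $\ell$ and a response from $(1+\ell v_r)Q$. Our construction differs only in the labels: a partner's label is the negative of the sign of its active index.

Condition on the types, the signs, and the active and idle observations. Consider a type with $M$ active and $L>M$ spare indices. Both label vectors are exchangeable, so their total variation distance equals that of their sums. These sums have the forms $-S+S_{L-M}$ and $S'+S_{L-M}$. Here $S$ is the sum of the active signs, and $S'$ and $S_{L-M}$ are independent sums of $M$ and $L-M$ fair signs.

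Translating $S_{L-M}$ by 2 changes its law in total variation by its largest atom, which is at most $(L-M)^{-1/2}$. Because $u_r$ is centered, the active signs are fair and independent given only the types. Hence $\mathbb E|S+S'|/2\le\sqrt M$.

The total distance is therefore at most
$$\mathbb E\min\Big\{1,\sum_r\sqrt{M_r/(L_r-M_r)}\Big\},$$
where the minimum is read as 1 if some $L_r\le M_r$. This bound does not involve $u$, and its limit is at most $R\sqrt{a/(\lambda-a)}$. ∎

Take $f=1$, $g=\sum u_r\otimes v_r$, $|\theta|\le a$ and $b=\theta z(u)/a$. Every upper-tail test then satisfies
$$
\mathrm{pow}_n(\theta)+\mathrm{pow}_n(-\theta)-\mathrm{pow}_n(0)\le1+3\zeta+\mathbb P\big(p(s^b)\ge c_n,\ p(s^{-b})\ge c_n,\ p(s)\le c_n\big). \tag{B.1}
$$
Indeed, the corresponding combination of the three test values is always at most 2, and it is at most 1 outside the displayed event.

A *decision tree* queries signs one at a time. A *leaf* is the subcube fixed by the answers. A random leaf always means the leaf reached by fair signs.

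**Lemma B.2.** *In the setting of Lemma B.1, take a decision tree of depth at most $J$ that depends on the frame. Let $q$ be the restriction of $p$ to a random leaf. Suppose that $\|u\|_\infty\le1/(2J+2)$ and $\mathbb P_{f_u}(|T_n-y|>\varepsilon)\le\zeta$. Then, outside a set of frames and leaves of probability $4\zeta/\rho$,*
$$|q(z(u))-y|\le\|q(s^{z(u)})-y\|_{L^2}\le2\varepsilon,$$
*where the norm is conditional on the frame and the leaf.*

*Proof.* Under the biased signs, $|p-y|>\varepsilon$ has probability at most $2\zeta$. The probability of each leaf under these signs is at least $(1-1/(2J+2))^J\ge1/2$ times its probability under fair signs. So the conditional probability of $|q(s^{z(u)})-y|>\varepsilon$ has mean at most $4\zeta$. By Markov's inequality, it is below $\rho$ except with probability $4\zeta/\rho$. Apply Proposition C.1(i). ∎

**Lemma B.3.** *If $T_n$ has degree at most $D$ and converges in probability to $h(f)$ under every $f\in\Pi_+$, then $h$ is a polynomial of degree at most $D$ on every finite-dimensional section of $\Pi_+$.*

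*Proof.* Fix $f$ and products $u_r\otimes v_r$, $r\le R$, with factors bounded by one. Let $k$ be the dimension of the space of polynomials of degree at most $D$ in $R$ variables. Choose $\zeta$ with $4(k+1)\zeta/\rho<1$, and choose $a$ as in Lemma B.1. For $t\in[-1/2,1/2]^R$, put $H(t)=h(f+a\sum t_ru_r\otimes v_r)$.

Given $k+1$ points and $\varepsilon>0$, apply Lemma B.2 with the trivial tree and large $n$. For some frame, the polynomial $t\mapsto p(z(t_1u_1,\dots,t_Ru_R))$ is within $2\varepsilon$ of $H$ at all these points. Letting $\varepsilon\to0$ shows that $H$ agrees with a polynomial of degree at most $D$ on any $k+1$ points.

Fix $k$ points that determine such a polynomial, and let the last point vary. It follows that $H$ is a polynomial. So $h$ is locally polynomial on each section, and convexity of the section gives the global statement. ∎

### B.2 The power bound

**Lemma B.4.** *If $q$ has degree at most $D$ and $b\in[-1,1]^N$, then*
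$$\mathbb E\big(q(s^b)-q(s+b)\big)^2\le2D\|b\|_\infty\,\|q(\cdot+b)\|^2.$$

*Proof.* Put $\xi=s^b-b$. Its coordinates are centered, with $\mathbb E\xi_i^2\le1$ and $\mathbb E\xi_is_i=1-|b_i|$. The variables $\prod_{i\in U}\xi_i-\prod_{i\in U}s_i$ are orthogonal for different $U$. Each has second moment at most $2-2\prod_{i\in U}(1-|b_i|)\le2|U|\|b\|_\infty$. Expand the polynomial $q(\cdot+b)$ at $\xi$ and at $s$. ∎

**Lemma B.5.** *Given $D$ and $\gamma,\tau>0$, there are $J$ and $\theta_0>0$ with the following property. For every $p$ of degree at most $D$ and every $b$ with $\|b\|_\infty\le\theta_0$, there is a decision tree of depth at most $J$ such that, with probability at least $1-\gamma$, the leaf polynomial $q$ and its translates $q_\pm=q(\cdot\pm b)$ have all influences at most $\tau N_q^2$. Here $N_q=\max(\|q\|,\|q_+\|,\|q_-\|)$.*

*Proof.* Regard $\mathbf p=(p,p_+,p_-)$ as a vector-valued polynomial. We may assume that $\|\mathbf p\|=1$. Query the set $U$ of coordinates whose influence exceeds a small constant $\tau'$. Then $|U|\le D/\tau'$.

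Let $b_U$ equal $b$ on $U$ and zero elsewhere. The resulting triple $\mathbf q=(q,q_+,q_-)$ is a restriction of
$$\tilde{\mathbf p}=\big(p,\ p_+(\cdot-b_U),\ p_-(\cdot+b_U)\big).$$
Translation by $\pm b_U$ commutes with differentiation and has operator norm at most $(1+\theta_0)^{|U|}$. For small $\theta_0$ this norm is at most $\sqrt2$. Hence $\|\tilde{\mathbf p}\|^2\ge1/2$ and $\mathrm{Inf}_i(\tilde{\mathbf p})\le2\,\mathrm{Inf}_i(\mathbf p)$.

As functions of the queried signs, $\|\mathbf q\|^2$ and $\mathrm{Inf}_i(\mathbf q)$ for $i\notin U$ are sums of squares of polynomials of degree at most $D$. Their means are $\|\tilde{\mathbf p}\|^2$ and $\mathrm{Inf}_i(\tilde{\mathbf p})$. By Proposition C.1 and Minkowski's inequality, any such sum $W$ satisfies $\mathbb EW^2\le A(\mathbb EW)^2$. With the Paley–Zygmund inequality, this gives
$$
\mathbb P\big(\|\mathbf q\|^2\ge\tfrac14\big)\ge\frac1{4A},\qquad \mathbb E\sum_{i\notin U}\mathrm{Inf}_i(\mathbf q)^2\le4AD\tau'.
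$$

For small $\tau'$, it follows that with probability at least $1/(8A)$ we have $N_q^2\ge1/12$ and all influences at most $\tau/12$. Stop at these leaves and repeat the step at the others. After a bounded number of rounds, the unfinished leaves have probability at most $\gamma$. ∎

**Lemma B.6.** *Let $T_n$ have degree at most $D$, where $D\ge2$. Let $g\in V$, and let $v$ be centered with $|v|\le1$. Assume the following.*

*(i) $T_n=O_{\mathbb P}(1)$ under $1+tg$ for every sufficiently small $|t|$.*

*(ii) For each $n$ there are $m=m_n$ centered functions $\psi_k$, bounded by $\delta_n\in(0,1]$ and supported on disjoint sets of $P$-measure $1/m$. There is also a polynomial $H_n$ on $\mathbb R^m$ of degree at most $D$, whose Laplacian satisfies $\Delta H_n(0)\ge c_0\delta_n^2$ for a fixed $c_0>0$. With $\psi_\sigma=\sum_k\sigma_k\psi_k$, for each rational $t\in[0,1/2]$,*
$$T_n-H_n(t\sigma)=o_{\mathbb P}(\delta_n^2)\quad\text{under }1+t\psi_\sigma\otimes v,\quad\text{uniformly in }\sigma\in\{\pm1\}^m.$$

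*If $\theta_n\to0$ and $\theta_n=o(m_n^{1/4}n^{-1/2})$, then every upper-tail test of level $\alpha$ satisfies (5.1) along $1+\theta g$.*

*Proof.* After rescaling $g$ and $\theta_n$, write $g=\sum_{r<R}u_r\otimes v_r$ with all factors bounded by one. Put $v_R=v$.

Fix $\gamma\in(0,1)$. Take $\tau$ from Proposition C.2, and then $J$ from Lemma B.5. Set $\zeta=\gamma\rho^2/(4D+4)$. Use the frame with $f=1$ and a rational $a$ small enough for Lemma B.1 and for (i). Define
$$w=z(u_1,\dots,u_{R-1},0),\qquad w_\sigma=z(0,\dots,0,\psi_\sigma),\qquad b=\theta_nw/a.$$
Apply Lemma B.5 to $p-c_n$ and $b$, and let $q$ be the restriction of $p-c_n$ to a random leaf. Let $\Theta$ consist of $D+1$ distinct rationals in $[0,1/(2J+2)]$. Below, $n$ is large and constants do not depend on $n$.

*Step 1: the even part of the signal is small.* By (i) and Lemma B.2, except with probability $\gamma$ we have $|q(tw)+c_n|\le C$ for all $t\in\Theta$. Interpolation bounds the coefficients of this polynomial in $t$. Hence
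$$q(b)+q(-b)-2q(0)\le C'\theta_n^2 .$$

*Step 2: the noise is large.* Fix $\varepsilon>0$ and put
$$W_t(\sigma)=q(tw_\sigma)+c_n-H_n(at\sigma).$$
For each $t\in\Theta$ and each $\sigma$, condition (ii) and Lemma B.2 give $|W_t(\sigma)|\le2\varepsilon\delta_n^2$ except with probability $4\zeta/\rho$.

The tree does not depend on $\sigma$, and $W_t$ has degree at most $D$ in $\sigma$. Average over uniform $\sigma$, then apply Markov's inequality and Proposition C.1(i). Except with probability $4(D+1)\zeta/\rho^2=\gamma$,
$$|\mathbb E_\sigma W_t(\sigma)|\le4\varepsilon\delta_n^2\quad\text{for all }t\in\Theta.$$

Extract the coefficient of $t^2$ by interpolation. The term $H_n(at\sigma)$ contributes $a^2\Delta H_n(0)/2$. For small enough $\varepsilon$ we obtain
$$
\sum_{i<j}\hat q(\{i,j\})\sum_k\psi_k(X_i)\psi_k(X_j)\ge a^2c_0\delta_n^2/4,
$$
where $i,j$ range over the active indices of type $R$.

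The inner sum is bounded by $\delta_n^2$ and vanishes unless $X_i$ and $X_j$ lie in the same support. Except with probability $\gamma$, there are at most $n^2/(\gamma m)$ such pairs. Cauchy–Schwarz therefore gives
$$\|q\|\ge c_1\sqrt m/n$$
for a constant $c_1>0$.

*Step 3: comparing the three samples.* Condition on a frame and leaf for which Steps 1 and 2 and the conclusion of Lemma B.5 hold. This discards probability at most $4\gamma$. The unqueried coordinates of $(s,s^b,s^{-b})$ keep their original joint law.

The polynomial $e=q_++q_--2q$ has degree at most $D-2$. Since $\theta_n^2=o(\sqrt m/n)$, Steps 1 and 2 give $\mathbb Ee\le\tau N_q/2$.

Apply Lemma B.4, and apply Proposition C.2 to whichever of $q,q_+,q_-$ has the largest norm. Except with probability $\gamma+o(1)$,
$$
|q(s^{\pm b})-q_\pm(s)|\le\tau N_q/8,\qquad\max\big(|q(s)|,|q_+(s)|,|q_-(s)|\big)>\tau N_q .
$$
Suppose in addition that $q(s^b)\ge0$, $q(s^{-b})\ge0$ and $q(s)\le0$. Then each of $q_+(s)$, $q_-(s)$ and $-2q(s)$ is at least $-\tau N_q/8$, and one of them exceeds $\tau N_q$. So $e(s)>3\tau N_q/4>\mathbb Ee$. This has probability at most $1-\kappa_D$.

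Finally, $s^b$ and $s^{-b}$ reach the same leaf as $s$, except with probability $2J\|b\|_\infty=o(1)$. The event in (B.1) thus has probability at most $1-\kappa_D+5\gamma+o(1)$. Let $n\to\infty$ and then $\gamma\to0$. ∎

### B.3 Refining a law into a function

As $P$ is atomless, there are nested partitions $\mathcal I_j$ of $\mathcal X$ into $2^j$ *cells* of equal mass that generate the Borel sets up to null sets. For $I\in\mathcal I_j$, let $\psi_I$ equal $+1$ and $-1$ on the two halves of $I$, and zero elsewhere.

Let $\mathcal A$ be a countable algebra generating the Borel sets of $\mathcal Y$. Let $\mathcal S_0$ be the space of centered $\mathcal A$-simple functions, modulo null sets. A *checkerboard* of level $j$ is a function whose section $f(x,\cdot)$ is a fixed $\mathcal A$-simple function $f_I$ on each $I\in\mathcal I_j$. Positive checkerboards in $\Pi$ belong to $\Pi_+$.

Take sets $S_1,S_2,\dots\in\mathcal A$ and a positive $\mathcal A$-simple $Q$-density $F_0$. Given independent fair signs $\xi_l$, define positive densities by
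$$
F_l=F_{l-1}+\xi_l\Gamma_l,\qquad\Gamma_l=\tfrac12F_{l-1}\Big(\mathbf 1_{S_l}-\int_{S_l}F_{l-1}\,dQ\Big). \tag{B.2}
$$
For each $S$, the masses $M_l=\int_SF_l\,dQ$ form a bounded martingale. When $S_l=S$, its increment is $\pm\frac12M_{l-1}(1-M_{l-1})$. So if $S$ occurs infinitely often, $M_l$ converges to 0 or 1. Call the sequence *exhaustive* if every $S\in\mathcal A$ occurs infinitely often.

Now let $f_0\in\Pi$ be a positive checkerboard of level $j_0$. Choose levels $j_0\le j_1<j_2<\cdots$ and independent fair signs $\sigma_I$. Put
$$\xi_l(x)=\sum_{I\in\mathcal I_{j_l}}\sigma_I\psi_I(x).$$
The *refinement* $f_l(x,\cdot)$ is the chain (B.2) started from $f_0(x,\cdot)$ and driven by $\xi(x)$. Each $f_l$ is a positive checkerboard in $\Pi$, and
$$
f_l-f_{l-1}=\sum_{I\in\mathcal I_{j_l}}\sigma_I\,\psi_I\otimes v_I . \tag{B.3}
$$
Here $v_I$ is determined by the section of $f_{l-1}$ on $I$. It lies in a finite set $\mathcal V_l\subset\mathcal S_0$ that does not depend on the levels or the signs.

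**Lemma B.7.** *Assume (II), and let the sequence of sets be exhaustive. If each level is sufficiently large given the preceding ones, then $\mathbb Eh(f_l)\to1$.*

*Proof.* Draw $Y\sim F_0Q$. Then draw each $\xi_l$ with conditional mean $\Gamma_l(Y)/F_{l-1}(Y)$, given $Y$ and the earlier signs. The joint law of $(\xi_1,\dots,\xi_l,Y)$ is $2^{-l}F_l(y)\,Q(dy)$. So the signs are fair and independent, and $F_l$ is the conditional density of $Y$ given the first $l$ of them. By exhaustiveness, $\mathbb P(Y\in S\mid\xi)\in\{0,1\}$ for every $S\in\mathcal A$. Hence $Y=G_{F_0}(\xi)$ almost surely, for a measurable map $G_{F_0}$.

For every fixed $\sigma$, the variables $\xi_l(X)$ are independent fair signs, independent of the level-$j_0$ cell of $X$. So the law $\mu_\sigma$ of $\big(X,G_{f_0(X,\cdot)}(\xi(X))\big)$ belongs to $\Pi$, and $h(\mu_\sigma)=1$.

Let $\bar T_n$ be $T_n$ truncated to $[0,1]$. Given $j_1,\dots,j_l$, there are finitely many possible $f_l$. Choose $n_l\ge l$ such that
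$$|\mathbb E_{f_l}\bar T_{n_l}-h(f_l)|\le1/l$$
for all of them. Require that $n_l^2\,2^{-j_{l+1}}\le1/l$.

Except with probability $1/l$, the covariates in a sample of size $n_l$ occupy distinct cells of level $j_{l+1}$. On that event, average over the signs $\sigma_I$ at the levels after $j_l$. The variables $\xi_k(X_i)$ with $k>l$ become independent fair signs. So the responses become conditionally independent, with densities $f_l(X_i,\cdot)$. Therefore
$$\big|\mathbb Eh(f_l)-\mathbb E_\sigma\mathbb E_{\mu_\sigma}\bar T_{n_l}\big|\le2/l .$$
The second term tends to one by (II) and dominated convergence. ∎

## Appendix C. Auxiliary results

**Proposition C.1 (Hypercontractivity; [20, Chapter 10]).** *There is a constant $A=A(D)\ge1$ such that $\mathbb Eq^4\le A(\mathbb Eq^2)^2$ for every polynomial $q$ of degree at most $D$ in independent signs with means in $[-1/2,1/2]$. With $\rho=1/(2A)$, it follows that:*

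*(i) if $\mathbb P(|q|>\varepsilon)<\rho$, then $\mathbb Eq^2\le4\varepsilon^2$;*

*(ii) $\mathbb P(q\le\mathbb Eq)\ge1/(4A)$.*

Part (i) is the Paley–Zygmund inequality for $q^2$. For (ii), center $q$. Hölder's inequality and Cauchy–Schwarz give
$$A^{-1/2}\|q\|_{L^2}\le\mathbb E|q|\le2\|q\|_{L^2}\,\mathbb P(q<0)^{1/2}.$$

**Proposition C.2 (Anti-concentration; [9, 19], see also [20, Chapter 11]).** *Let $q$ be multilinear of degree at most $D$, with $\|q\|=1$. Let $s$ be a vector of independent fair signs and $G$ a standard Gaussian vector. For $\varepsilon>0$ and smooth $\varphi$,*
$$
\mathbb P(|q(G)|\le\varepsilon)\le C_D\,\varepsilon^{1/D},\qquad|\mathbb E\varphi(q(s))-\mathbb E\varphi(q(G))|\le C_D\|\varphi''''\|_\infty\max_i\mathrm{Inf}_i(q).
$$
*Consequently, for every $\gamma>0$ there is $\tau=\tau(D,\gamma)>0$ such that $\max_i\mathrm{Inf}_i(q)\le\tau$ implies $\mathbb P(|q(s)|\le\tau)\le\gamma$.*

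For the last assertion, take $\varphi$ between the indicators of $[-\varepsilon,\varepsilon]$ and $[-2\varepsilon,2\varepsilon]$. Choose $\varepsilon$ small first, and then $\tau\le\varepsilon$ small.
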